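\documentclass[12pt,notitlepage]{article}
\usepackage{a4wide,latexsym,amsfonts,amssymb,amsmath,enumerate}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{assu}[defn]{Assumption}
\newcommand{\cip}{\mbox{$\perp\!\!\!\perp$}}
\newcommand{\proof}{\bigskip\noindent{\bf Proof.\enskip}}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1.\enskip}}
\newcommand{\Endproof}{\ \hfill$\Box$\bigskip}
\newcommand{\sz}{s_{\overline 0}}
\newcommand{\MM}{{\mathcal M}}

\begin{document}

\title{Mimicking counterfactual failure times under ignorable
and informative censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a structural nested failure time model, a patient's failure time can be
transformed into a variable that is distributed as the failure time without
treatment and is independent of each treatment given the past. We extend this
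mimicking theorem to right-censored data. If censoring is ignorable, and the
treatment and censoring probabilities are known, we construct an exact,
independently censored observation from the counterfactual distribution. Its
censoring time is stochastically the largest that any procedure can deliver,
and it determines the minimax risk for counterfactual survival probabilities
at every sample size. If nothing is assumed about the censoring, a backward
recursion gives exactly those shift functions and counterfactual distributions
for which a mimicking variable exists. This yields sharp bounds on the
counterfactual survival curve, and tests that are valid under informative
drop-out.
\end{abstract}

\section{Introduction}
This paper is about recovering untreated survival from an observational study
in which treatment changes over time and follow-up is incomplete. We use
Robins' \emph{structural nested failure time models} (SNFTM). Such a model
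specifies shift functions, each of which removes the effect of one dose from
the failure time. Lok, Gill, Van der Vaart and Robins~(2004, Theorem~5.1)
proved that removing all doses in turn gives a variable $U$ that \emph{mimics}
the counterfactual outcome: it has the distribution of the failure time without
treatment, and it is independent of each treatment given the past. Their
theorem concerns uncensored data. Our goal is to find its best possible form
when the data are censored.

The difficulty shows in their example of AZT treatment and time to AIDS.
Suppose that the study closes after five years. If AZT slows the disease, five
treated years may be worth only three untreated years. On the scale of $U$, a
patient's censoring time then depends on her treatment. Treatment depends on
her CD4-counts, and these predict $U$. Thus censoring that is harmless on the
original scale becomes informative after the transformation. If patients also
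leave the study for unrecorded reasons of health, then censoring is informative
on both scales.

The established remedy for a fixed closing date is \emph{artificial censoring}
(Robins and Tsiatis~(1991), Robins et al.~(1992), Robins~(1998)). It censors
$U$ at the earliest transformed closing date that any history could have
produced. Joffe~(2001) and Joffe et al.~(2012) study its drawbacks and some
modifications. Ignorable drop-out can be handled by inverse probability
weighting, as in Yang et al.~(2020). This gives unbiased estimating equations,
provided that every failure time has a positive chance of being observed.
Lok~(2017) carried the mimicking theorem over to continuous time. Other
authors avoid transforming time by changing the class of models; see
Vansteelandt and Joffe~(2014) for a review and Li et al.~(2026) for recent
work. As far as we know, it has not been determined how much follow-up an exact
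mimicking of the counterfactual outcome can retain, nor what an SNFTM
identifies under informative censoring. We answer both questions.

In Section~\ref{mimsec} we treat ignorable censoring. The shift functions
remove the influence of the treatments from the failure time. We introduce a
second series of quantile transformations, which remove the influence of the
\emph{covariates} from the \emph{censoring} time. The two transformed times
are independent, and their minimum is observable. The construction needs no
model for the covariates and no positivity condition on the censoring.

In Section~\ref{optsec} we prove that no procedure achieves a stochastically
larger censoring time. We also show that, with a fixed closing date and a
nonconstant baseline covariate, any improvement on artificial censoring must
use the treatment probabilities. For given shift functions we find the exact
minimax risk for a counterfactual survival probability.

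In Section~\ref{infsec} we drop all assumptions on the censoring. We give a
necessary and sufficient condition for the existence of a mimicking variable
with a given distribution, in the form of a recursion that extends the
G--computation formula. In Section~\ref{gsec} we derive tests and confidence
sets from this characterization.

\section{Formalization of the problem}
Patients are seen at times $0=\tau_0<\tau_1<\cdots<\tau_K$, and we put
$\tau_{K+1}=\infty$. The failure time is $T\in(0,\infty]$. If $T>\tau_k$, then
at visit $k$ there is a covariate $L_k$, followed by a treatment $A_k$. As in
Lok et al.~(2004), these take countably many values. The histories just before
and just after the treatment decision are
$$H_k=(L_0,A_0,\ldots,A_{k-1},L_k),\qquad B_k=(H_k,A_k).$$
Their values are denoted by $h$ and $b$, and extended histories by $(h,a)$ and
$(b,l)$. We let $B_{-1}=\emptyset$ be the empty history; conditioning on it is
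void. Unless stated otherwise, $k$ is the visit to which the history under
consideration belongs. The baseline treatment $0$ is assumed to have positive
probability after every history $h$ of positive probability.

The G--computation formula for switching to the baseline treatment after
history $b$ can be written as the recursion
\begin{equation}\label{gcomp}
s_b(t)=\begin{cases}
P(T>t\mid B_k=b,T>\tau_k),& t\le\tau_{k+1},\\[1mm]
\sum_l P(T>\tau_{k+1},L_{k+1}=l\mid B_k=b,T>\tau_k)\,s_{(b,l,0)}(t),
& t>\tau_{k+1}.
\end{cases}
\end{equation}
We write $\sz$ for $s_\emptyset$. Under consistency and no unmeasured
confounding, $\sz$ is the survival function of the counterfactual failure time
without treatment (Lok et al.~(2004, Theorem~3.1)). We need these two
assumptions only for this interpretation.

Consider increasing homeomorphisms $\gamma_b$ of $[0,\infty]$ that leave the
points of $[0,\tau_k]$ fixed, with $\gamma_{(h,0)}$ equal to the identity. They
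are \emph{shift functions} for the distribution of the data if
\begin{equation}\label{shift}
s_{(h,0)}\circ\gamma_{(h,a)}=s_{(h,a)}
\end{equation}
for all $(h,a)$ of positive probability. An SNFTM is a family of candidates for
$\gamma$. If $b$ has initial parts $b_0,\ldots,b_k=b$, we set
$$\Gamma_b=\gamma_{b_0}\circ\cdots\circ\gamma_{b_k},\qquad
e_b=\Gamma_b(\tau_{k+1}),\qquad e_\emptyset=0.$$
The mimicking variable is $U=\Gamma_{B_j}(T)$, where $j$ is the last visit with
$\tau_j<T$. On the event $\{B_k=b,T>\tau_k\}$ we have
\begin{equation}\label{scale}
U=\Gamma_b(T)\le e_b\quad\mbox{if }T\le\tau_{k+1},\qquad
U>e_b\quad\mbox{if }T>\tau_{k+1}.
\end{equation}

The next lemma consists of the theorem of Lok et al.~(2004) and its converse,
which underlies the usual way of simulating from an SNFTM (Young et
al.~(2010)). Because we allow atoms and $T=\infty$, a proof is included in
Appendix~\ref{appa}.

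\begin{lem}\label{uncens}\emph{(mimicking without censoring).}
The functions $\gamma$ are shift functions if and only if
$A_k\cip U\mid H_k,T>\tau_k$ for every $k$. In that case $U$ has survival
function $\sz$.
\end{lem}

We now add a censoring time $C\in(0,\infty]$ such that $X=T\wedge C$ is finite.
The indicator $\Delta$ is $1$ if $T<C$ and $0$ if $T>C$, and may have either
value at a tie. With $J$ the last visit before $X$, the observation on one
patient is
$$O=(B_J,X,\Delta),$$
and we put $Y=\Gamma_{B_J}(X)$. The indicator of $C>\tau_k$ is counted as a
part of $L_k$. Hence the absence of unmeasured confounding for a recorded
treatment refers to the patients who are still in the study.

Let $E_x$ be the event that the patient reaches history $x$, of either type,
alive and under observation. We call $x$ \emph{possible} if $P(E_x)>0$. From
now on, sums and infima run over possible histories, and
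$\pi(a|h)=P(A_k=a\mid E_h)$. If $\gamma$ are shift functions, then
(\ref{scale}) and Lemma~\ref{uncens} give
\begin{gather}
U=Y\quad\mbox{if }\Delta=1,\qquad U\ge Y\quad\mbox{if }\Delta=0,\label{c1}\\
P(A_k=a\mid E_h,U)=\pi(a|h)\qquad\mbox{for all possible }(h,a).\label{c2}
\end{gather}
The inequality in (\ref{c1}) is strict when $T>C$. These relations exhaust the
content of the model.

\begin{lem}\label{real}
Suppose that some variable $U$, defined jointly with $O$, satisfies
(\ref{c1}) and (\ref{c2}). Then $O$ arises from complete data that have shift
functions $\gamma$ at the possible histories and satisfy $\sz(t)=P(U>t)$.
\end{lem}

\proof
Put $T=\Gamma_{B_J}^{-1}(U)$. Put $C=X$ if $\Delta=0$, and $C=\infty$
otherwise. At all visits after $J$ let the covariate record only that the
patient has left, and give treatment $0$. These complete data produce $O$, and
their mimicking variable is $U$. The independence in Lemma~\ref{uncens} holds
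by (\ref{c2}) before censoring, and trivially after it.
\Endproof

\section{Mimicking under ignorable censoring}\label{mimsec}
In this section and the next, censoring may depend on the recorded history,
but not otherwise on the prognosis.

\begin{assu}\label{ign}\emph{(ignorable censoring).}
We have $\Delta=1\{T\le C\}$, and for all possible $b$ and all $u\ge0$ the
probabilities
$$\rho_b=P(C>\tau_{k+1}\mid E_b,U),\qquad
w_b(u)=P\bigl(C\le\tau_{k+1},\,\Gamma_b(C)\ge u\mid E_b,U\bigr)$$
do not depend on $U$.
\end{assu}

The second requirement is automatic if $C$ is a constant or a function of
$L_0$. Note that $\rho_\emptyset=1$ and $w_\emptyset=0$, and that $\rho_b=0$ at
visit $K$.

By a \emph{tail function} we mean a function $G(u)=P(Z\ge u)$ for some variable
$Z$ in $[0,\infty]$. On $[0,\infty)$ these are the nonnegative, nonincreasing,
left-continuous functions with $G(0)=1$. They are therefore closed under
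countable mixtures and under pointwise infima. Working backwards from visit
$K$, define tail functions by
\begin{equation}\label{Grec}
G_b=w_b+\rho_b\,G_b^\circ,\qquad
G_b^\circ=\inf_l G_{(b,l)},\qquad
G_h=\sum_a\pi(a|h)\,G_{(h,a)},
\end{equation}
where an empty infimum is $1$. Write $G^*=G_\emptyset$. Thus we average over
treatments and take the worst case over covariates. Since
$\Gamma_{(b,l,a)}(\tau_{k+1})=e_b$, backward induction shows that
\begin{equation}\label{supp}
G_b^\circ(u)=1\qquad\mbox{for }u\le e_b.
\end{equation}

For a tail function $G$, set $G(\infty+)=0$ and
$$G^{-1}(r)=\sup\{u\ge0:G(u)\ge r\},\qquad
G(z;v)=G(z+)+v\bigl(G(z)-G(z+)\bigr).$$
We use two standard facts, for a uniform variable $V$ on $(0,1)$. First,
$G^{-1}(r)\ge u$ if and only if $G(u)\ge r$, so that $G^{-1}(V)$ has tail
function $G$. Second, if $Z$ has tail function $G$ and is independent of $V$,
then $G(Z;V)$ is uniform and $G^{-1}\bigl(G(Z;V)\bigr)=Z$ almost surely. The
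latter is the distributional transform (R\"uschendorf~(2009)), applied to
$-\arctan Z$.

Let $V,V_0,\ldots,V_K$ be independent uniform variables, independent of the
complete data. At the last visit attended, put
\begin{equation}\label{start}
C_J=Y\quad\mbox{if }\Delta=0,\qquad
C_J=G_{B_J}^{-1}\bigl(V\,G_{B_J}(Y)\bigr)\quad\mbox{if }\Delta=1.
\end{equation}
In the second case $C_J$ is a draw from $G_{B_J}$ conditioned to be at least
$Y$. Then go back through the visits, setting
\begin{equation}\label{step}
C_{k-1}=\bigl(G^\circ_{B_{k-1}}\bigr)^{-1}\bigl(G_{H_k}(C_k;V_k)\bigr),
\qquad k=J,J-1,\ldots,0.
\end{equation}
Finally define
$$X_k=Y\wedge C_k,\qquad \Delta_k=\Delta\,1\{Y\le C_k\},$$
and write $(X^*,\Delta^*,C^*)$ for $(X_{-1},\Delta_{-1},C_{-1})$. All these
variables are computed from $O$ and the uniform variables, using only $\gamma$,
$\pi$ and the censoring probabilities.

\begin{thm}\label{main}\emph{(mimicking censored counterfactual outcomes).}
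Suppose that $\gamma$ are shift functions and that Assumption~\ref{ign} holds.
Let $b$ be a possible history at a visit $k\ge-1$. Given $E_b$, the variable
$C_k$ has tail function $G_b$ and is independent of $U$, and almost surely
\begin{equation}\label{obs}
X_k=U\wedge C_k,\qquad \Delta_k=1\{U\le C_k\}.
\end{equation}
In particular:
\begin{enumerate}[(i)]
\item $(X^*,\Delta^*)$ is an observation from $\sz$, censored by an independent
and observed time $C^*$ with tail function $G^*$;
\item given $E_{(h,a)}$, the pair $(X_k,\Delta_k)$ is an independently censored
observation from a distribution that does not depend on $a$.
\end{enumerate}
\end{thm}

Without censoring all $C_k$ are infinite, and (i) and (ii) become the two
assertions of the theorem of Lok et al.~(2004). With censoring, (i) makes the
Kaplan--Meier estimator, and any other method for randomly censored samples,
applicable to the counterfactual distribution without approximation.

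Suppose that $C$ equals a fixed closing date $c$. Artificial censoring then
uses the constant $\underline c=\inf_b\Gamma_b(c)$, where $b$ runs over the
possible histories at the last visit before $c$. By (\ref{Grec}) we have
$G^*(\underline c)=1$, so that $C^*\ge\underline c$. To see what is gained, let
there be one visit and a binary treatment, with $\gamma_{(l,a)}(t)=\theta^at$
for some $\theta\in(0,1)$, and put $p=\inf_l\pi(0|l)$. Artificial censoring
stops every patient at $\theta c$. Rule (\ref{step}) lets an untreated patient
with covariate $l$ keep her full follow-up $c$ with probability $p/\pi(0|l)$.
The fraction kept is then $p$ in every covariate stratum, and so is unrelated
to prognosis.

For an example with many visits, take $\tau_k=k$ and $c=N=K+1$, and let
$\gamma_b$ have slope $\theta^{a_k}$ on $(\tau_k,\tau_{k+1})$ and slope $1$
elsewhere. Suppose that at each visit the CD4-count can be low or high, and
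that treatment is withheld with probability $p$ or $p'$ accordingly, where
$0<p<p'<1$. A complete history with $z$ untreated periods has
$\Gamma_b(c)=\theta N+(1-\theta)z$. By backward induction every infimum in
(\ref{Grec}) is attained at the low count, and hence
$$C^*\sim\theta N+(1-\theta)\,{\rm Binomial}(N,p),
\qquad\mbox{whereas}\qquad \underline c=\theta N.$$
For $N=20$ and $\theta=p=1/2$, artificial censoring ends all follow-up at time
$10$, while $C^*\ge14$ with probability $0.87$.

With one visit and no covariates, Theorem~\ref{main} reduces to the
independence of residual failure and censoring times used by Tsiatis~(1990).
Adding censoring to make groups comparable appears in Jennrich~(1984), and for
fixed $u$ the recursion (\ref{Grec}) is a robust dynamic program in the sense
of Iyengar~(2005). The point of (\ref{step}) is that a single random time
attains the values of these programs for all $u$ at once.

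\proofof{Theorem~\ref{main}}
We show by backward induction on $k$ that
\begin{equation}\label{claim}
P(C_k\ge v\mid E_b,U)=G_b(v),\qquad v\ge0.
\end{equation}
Condition on $E_b$ and $U=u$.

First let $u\le e_b$, which is the only case when $k=K$. By (\ref{scale}) we
have $J=k$. The patient is censored exactly when $C\le\tau_{k+1}$ and
$\Gamma_b(C)<u$, and then $C_k=\Gamma_b(C)$. Otherwise $Y=u$ and $C_k\ge u$.
For $v\le u$, Assumption~\ref{ign} and (\ref{supp}) therefore give
$$P(C_k\ge v\mid E_b,U=u)=w_b(v)+\rho_b=G_b(v).$$
In particular the failure is observed with probability $G_b(u)$. If this is
zero, both sides of (\ref{claim}) vanish for $v>u$. If it is positive, then by
(\ref{start}) the left side for $v>u$ is $G_b(u)\cdot G_b(v)/G_b(u)$.

Next let $u>e_b$, so that $T>\tau_{k+1}$. If $C\le\tau_{k+1}$, then
$C_k=\Gamma_b(C)$, and this contributes $w_b(v)$ to the left side of
(\ref{claim}). With the remaining probability $\rho_b$ the patient reaches some
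history $h=(b,l)$. By (\ref{c2}) and the induction hypothesis,
$$P(C_{k+1}\ge v\mid E_h,U)=\sum_a\pi(a|h)\,G_{(h,a)}(v)=G_h(v).$$
The variable $V_{k+1}$ is independent of $(O,U,C_{k+1})$. Hence
$G_h(C_{k+1};V_{k+1})$ is uniform given $E_h$ and $U$, and $C_k$ has conditional
tail function $G_b^\circ$. This is the same for every $l$, so the unknown
distribution of $L_{k+1}$ given $U$ plays no role. The contribution is
$\rho_bG_b^\circ(v)$, and (\ref{claim}) follows.

Since $G_b^\circ\le G_h$, we also have, almost surely,
$$C_k\le G_h^{-1}\bigl(G_h(C_{k+1};V_{k+1})\bigr)=C_{k+1}.$$
If $\Delta=0$ this gives $C_k\le C_J=Y<U$, and (\ref{obs}) holds. If $\Delta=1$,
then (\ref{obs}) holds because $Y=U$. Assertions (i) and (ii) now follow from
Lemma~\ref{uncens} and (\ref{c2}).
\Endproof

\section{Optimality}\label{optsec}
Taking the worst covariate at every visit may look wasteful. In this section we
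show that exact mimicking requires it.

Fix $\gamma$, the possible histories, $\pi$ and the censoring probabilities.
Let $\MM$ be the set of distributions generated as follows. Draw $U$ from a
Lebesgue density $f$ on $(0,\infty)$, and start at $b=\emptyset$. As long as
$U>e_b$ and $C>\tau_{k+1}$, draw a possible next covariate from a kernel
$q(\cdot\,|b,U)$, a treatment from $\pi$, and the censoring in the next
interval from the given probabilities. At the history $b$ where this stops, put
$T=\Gamma_b^{-1}(U)$. Both $f$ and $q$ are arbitrary. By Lemma~\ref{real}, these
distributions have shift functions $\gamma$, and $\sz(t)=\int_t^\infty f$.

Let $\MM^+$ be the subset on which $f$ and $q$ are strictly positive. There the
survival functions are continuous and strictly decreasing, as Lok et
al.~(2004) assume. We ask competing procedures to work on $\MM^+$ only.

\begin{defn}\emph{(mimicking procedures).}
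A mimicking procedure is a randomized function $(X',\Delta')$ of $O$ which,
under each $P\in\MM^+$, is distributed as $(U\wedge C',1\{U\le C'\})$ for some
$C'$ independent of $U$. The tail function $G'_P$ of $C'$ may depend on $P$.
\end{defn}

\begin{thm}\label{opt}\emph{(the longest possible follow-up).}
\begin{enumerate}[(i)]
\item Every mimicking procedure satisfies $G'_P(u)\le G^*(u)$ for all
$P\in\MM^+$ and all $u$.
\item Suppose that $C$ is a constant and that $L_0$ has at least two possible
values. If the same procedure mimics for every $\pi$ with the given possible
histories, then $G'_P(u)=0$ for all $u>\underline c$.
\end{enumerate}
\end{thm}

Part (i) holds at each $P$ separately. A procedure cannot improve on $G^*$ at
one time, or under one covariate distribution, by doing worse elsewhere. Part
(ii) says that artificial censoring is the best exact procedure that does not
use $\pi$.

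The function $G^*$ also limits estimators that do not mimic at all. Let
$\ell\ge0$ be a continuous loss function on $[0,1]^2$. Let $r_n(p)$ be the
minimax risk for estimating a success probability from $n$ Bernoulli trials,
each of which is revealed independently with probability $p$. Estimators take
values in $[0,1]$ and may be randomized.

\begin{thm}\label{minimax}\emph{(exact minimax risk).}
For every $t>0$ and every $n$,
$$\inf_{\hat s}\sup_{P\in\MM^+}E_P\,\ell\bigl(\hat s,\sz(t)\bigr)
=r_n\bigl(G^*(t)\bigr),$$
where $\hat s$ runs over all estimators based on $n$ independent copies of $O$.
The infimum is unchanged if $\hat s$ may use only the $n$ triples
$(X^*,\Delta^*,C^*)$. For squared error loss,
$$\frac1{6(np+2)}\le r_n(p)\le\frac1{4(n+1)p}.$$
\end{thm}

Thus, for given shift functions, $nG^*(t)$ is the effective sample size at time
$t$, whatever the number of visits or of covariate values. Both theorems are
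proved in Appendix~\ref{appb}, by comparing experiments in the manner of
Blackwell~(1953).

\section{Mimicking under informative censoring}\label{infsec}
We now drop Assumption~\ref{ign}. The distribution of $O$ is given and is
arbitrary. It need no longer determine $\sz$, and we look for all answers that
it allows.

\begin{defn}\emph{(compatible pairs).}
Let $\gamma$ be a candidate family and $\mu$ a probability measure on
$[0,\infty]$. The pair $(\gamma,\mu)$ is compatible if the distribution of $O$
arises from complete data that have shift functions $\gamma$ at the possible
histories and satisfy $\sz(t)=\mu(t,\infty]$ for all $t$.
\end{defn}

We attach a measure $\nu_x$ and a function $F_x$ on $[0,\infty)$ to every
possible history, starting at visit $K$. The measure collects the failures that
are certain to be present. The function bounds the distribution function of $U$
from above. After a treatment decision, and at $b=\emptyset$, we average as in
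G--computation:
\begin{align}
\nu_b&=P(J=k,\Delta=1,Y\in\cdot\mid E_b)
+\sum_lP(E_{(b,l)}\mid E_b)\,\nu_{(b,l)},\label{nub}\\
F_b(t)&=P(J=k,Y\le t\mid E_b)+\sum_lP(E_{(b,l)}\mid E_b)\,F_{(b,l)}(t).
\label{Fb}
\end{align}
Before a treatment decision we combine the treatment groups:
\begin{equation}\label{nuh}
\nu_h=\bigvee_a\nu_{(h,a)},\qquad
F_h(t)=\inf_a\,\inf_{t\le s<\infty}\bigl\{F_{(h,a)}(s)-\nu_h(t,s]\bigr\}.
\end{equation}
Here $\bigvee$ denotes the smallest measure above the given ones; its density
is the supremum of their densities. The recursion is continued only as long as
\begin{equation}\label{pass}
\nu_h[0,t]\le F_{(h,a)}(t)\qquad\mbox{for all }a\mbox{ and all }t<\infty.
\end{equation}

\begin{thm}\label{sharp}\emph{(mimicking under arbitrary censoring).}
The following are equivalent.
\begin{enumerate}[(a)]
\item The pair $(\gamma,\mu)$ is compatible.
\item There is a function $\tilde U$ of $O$ and an independent uniform variable
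that equals $Y$ if $\Delta=1$, is at least $Y$ if $\Delta=0$, has distribution
$\mu$, and satisfies $A_k\cip\tilde U\mid H_k,J\ge k$ for every $k$.
\item Condition (\ref{pass}) holds at every possible $h$, and
$$\mu\ge\nu_\emptyset,\qquad \mu[0,t]\le F_\emptyset(t)\quad
\mbox{for all }t<\infty.$$
\end{enumerate}
Consequently the candidates $\gamma$ that the data cannot exclude are exactly
those satisfying (\ref{pass}). For each of them,
\begin{equation}\label{bounds}
1-F_\emptyset(t)\le\sz(t)\le1-\nu_\emptyset[0,t],
\end{equation}
and each bound is attained by a compatible pair, simultaneously for all $t$.
\end{thm}

The function in (b) may depend on the distribution of $O$. It leaves every
observed failure in place. Without censoring we have $F_b(t)=\nu_b[0,t]$, and
(\ref{pass}) says that $\nu_{(h,a)}$ does not depend on $a$. The two bounds
then coincide, and we are back at Lemma~\ref{uncens}.

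For one visit, one treatment and no covariates, (\ref{bounds}) are the bounds
of Peterson~(1976). Suprema of densities are used for a single instrument by
Manski~(2003) and Kitagawa~(2021), and Khan et al.~(2011) study linear
regression under arbitrary censoring. With time-varying treatment, constraints
and averages alternate at every visit. What makes this tractable is
Lemma~\ref{closure} below, by which all the constraints at later visits can be
summarized in the distribution of a single censored observation.

Intersecting Peterson's bounds over the treatment groups does not give the same
answer, even for one visit. Let $\gamma$ be the identity and let $T$ be uniform
on $(1,3)$ in each of two groups. Suppose that at time $1$ the patients with
$T>2$ leave the first group, and those with $T\le2$ leave the second. The
intersected bounds are $[1/2,3/4]$ for $\sz(3/2)$ and $[1/4,1/2]$ for
$\sz(5/2)$. But $\nu_h$ is the whole uniform distribution, so (\ref{bounds})
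determines $\sz$ exactly. The improvement at $5/2$ comes from the supremum in
(\ref{nuh}), and that at $3/2$ from the infimum over $s$.

Attaining the bounds may require ties, atoms or mass at infinity, all of which
our model allows. If the true distribution of $U$ is atomless on $(0,\infty)$,
then $\nu_\emptyset$ is atomless and $F_\emptyset(t)\to1$. Spreading the mass of
$dF_\emptyset-\nu_\emptyset$ slightly to the right, or far to the right, then
gives atomless compatible distributions on $(0,\infty)$ that approach either
bound at the continuity points of $F_\emptyset$.

For the proof, a \emph{censored law} is the distribution of any pair
$(Y,\Delta)$ in $[0,\infty]\times\{0,1\}$ with $Y<\infty$ when $\Delta=1$. We
describe it by $\nu=P(Y\in\cdot\,,\Delta=1)$ and $F(t)=P(Y\le t)$. A pair
$(\nu,F)$ on $[0,\infty)$ describes a censored law if and only if $F\le1$ and
$F(t)-\nu[0,t]$ is nonnegative, nondecreasing and right-continuous. Let
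${\mathcal C}(\nu,F)$ be the set of distributions of variables $U$ that can be
coupled to $(Y,\Delta)$ as in (\ref{c1}).

\begin{lem}\label{closure}
Let $(\nu_i,F_i)$ be countably many censored laws.
\begin{enumerate}[(i)]
\item A probability measure $\mu$ belongs to ${\mathcal C}(\nu_i,F_i)$ if and
only if $\mu\ge\nu_i$ and $\mu[0,t]\le F_i(t)$ for all $t<\infty$.
\item For weights $p_i>0$ with sum one,
${\mathcal C}(\sum p_i\nu_i,\sum p_iF_i)$ consists of the mixtures
$\sum p_i\mu_i$ with $\mu_i\in{\mathcal C}(\nu_i,F_i)$.
\item Let $\nu=\bigvee_i\nu_i$. The set $\bigcap_i{\mathcal C}(\nu_i,F_i)$ is
nonempty if and only if $\nu[0,t]\le F_i(t)$ for all $i$ and $t<\infty$. In that
case it equals ${\mathcal C}(\nu,F)$, where
$F(t)=\inf_i\inf_{s\ge t}\{F_i(s)-\nu(t,s]\}$.
\end{enumerate}
\end{lem}

\proof
(i). Necessity is clear. Conversely, $\mu-\nu_i$ has the same mass as the
censored part $P(Y\in\cdot\,,\Delta=0)$, and its distribution function is no
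larger. Coupling these two measures through their quantile functions gives
$U\ge Y$ on $\{\Delta=0\}$.

(ii). A mixture of couplings is a coupling for the mixture. Conversely, realize
the mixed law by drawing a label $I$ and then $(Y,\Delta)$. Draw $U$ from its
conditional distribution given $(Y,\Delta)$ in the given coupling, and let
$\mu_i$ be the distribution of $U$ given $I=i$.

(iii). By (i), $\mu$ is in the intersection if and only if $\mu\ge\nu$ and
$\mu[0,s]\le\inf_iF_i(s)$ for all $s$. So the stated condition is necessary.
Assume it, and put
$$d(s)=\inf_iF_i(s)-\nu[0,s]\ge0,\qquad z(t)=\inf_{s\ge t}d(s).$$
An infimum of nondecreasing right-continuous functions is right-continuous, and
hence so is $d$. The function $z$ is nonnegative and nondecreasing, and
$z(t+)=\inf_{s>t}d(s)=z(t)$. Moreover
$F(t)=\nu[0,t]+z(t)\le\inf_iF_i(t)\le1$. Thus $(\nu,F)$ is a censored law, and
${\mathcal C}(\nu,F)$ is nonempty. For $\mu\ge\nu$ the function
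$(\mu-\nu)[0,\cdot\,]$ is nondecreasing, so it is bounded by $d$ if and only if
it is bounded by $z$. By (i) this identifies the intersection with
${\mathcal C}(\nu,F)$.
\Endproof

\proofof{Theorem~\ref{sharp}}
By Lemmas~\ref{uncens} and~\ref{real}, (a) holds if and only if some variable
$U$ with distribution $\mu$ satisfies (\ref{c1}) and (\ref{c2}). Such a variable
can be generated from its conditional quantile function given $O$. Hence (a)
and (b) are equivalent.

For a possible history $x$, consider variables $U$ defined jointly with $O$
under $P(\cdot\mid E_x)$. Require (\ref{c1}), and require (\ref{c2}) at every
$h$ that equals or extends $x$. Let ${\mathcal S}_x$ be the set of their
distributions. Then (a) says that $\mu\in{\mathcal S}_\emptyset$. We show by
backward induction that ${\mathcal S}_x={\mathcal C}(\nu_x,F_x)$ as long as
(\ref{pass}) holds.

The event $E_b$ is the disjoint union of $E_b\cap\{J=k\}$ and the events
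$E_{(b,l)}$, of which there are none at visit $K$. No constraint links two of
these pieces. On the first piece the only constraint is (\ref{c1}). On
$E_{(b,l)}$ the allowed distributions form ${\mathcal S}_{(b,l)}$. Thus
Lemma~\ref{closure}(ii), with (\ref{nub}) and (\ref{Fb}), gives the claim for
$b$.

At a history $h$, condition (\ref{c2}) says precisely that $U$ has the same
distribution on all events $E_{(h,a)}$. Hence
${\mathcal S}_h=\bigcap_a{\mathcal S}_{(h,a)}$. By Lemma~\ref{closure}(iii) this
is ${\mathcal C}(\nu_h,F_h)$ if (\ref{pass}) holds at $h$, and is empty
otherwise. In the latter case ${\mathcal S}_\emptyset$ is empty too, since a
solution at $\emptyset$ could be conditioned on $E_h$.

Lemma~\ref{closure}(i) now shows that (a) and (c) are equivalent. The bounds
(\ref{bounds}) are attained by leaving the censored mass of
$(\nu_\emptyset,F_\emptyset)$ where it is, and by moving it to infinity.
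\Endproof

\section{G--estimation}\label{gsec}
G--estimation retains those candidates $\gamma$ for which the mimicking variable
does not predict treatment. Under ignorable censoring, Theorem~\ref{main} and
Bayes' rule give
$$P(A_k=a\mid E_h,X_k,\Delta_k=1)=\pi(a|h)\,\frac{G_{(h,a)}(X_k)}{G_h(X_k)}.$$
Among the retained failures, a logistic model for treatment therefore needs only
a known offset.

Under informative censoring the estimating equations become inequalities. Let
$\mathcal G$ be the linear space of functions $g(u,b)$ that are continuous in
$u\in[0,\infty]$ and vanish for all but finitely many $b$, where $b=\emptyset$
is allowed. For a pair $(\gamma,\mu)$ put
$$m_g(u,O)=g(u,\emptyset)-\int g(\cdot\,,\emptyset)\,d\mu
+\sum_{k=0}^J\Bigl\{g(u,B_k)-\sum_a\pi(a|H_k)\,g\bigl(u,(H_k,a)\bigr)\Bigr\}.$$
A censored patient is given the value of $u$ most favourable to the hypothesis:
$$M_g(O)=\Delta\,m_g(Y,O)+(1-\Delta)\max_{Y\le u\le\infty}m_g(u,O).$$
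This device, and the separation argument below, are adapted from Ekeland et
al.~(2010) and Beresteanu et al.~(2011). Let $g_1,g_2,\ldots$ be dense in the
unit ball of $\mathcal G$ for the supremum norm.

\begin{thm}\label{test}\emph{(G--inequalities).}
The pair $(\gamma,\mu)$ is compatible if and only if $EM_g\ge0$ for all
$g\in\mathcal G$. For known $\pi$, consider the test that rejects
$(\gamma,\mu)$ when
$$\frac1n\sum_{i=1}^nM_{g_j}(O_i)<-(K+2)\sqrt{\frac{8\log(2^j/\alpha)}n}
\qquad\mbox{for some }j\ge1.$$
It has level at most $\alpha$ for every $n$ and every censoring mechanism. If
the pair is not compatible, the probability of rejection tends to one.
\end{thm}

\proof
Let $\mathcal K$ be the set of joint distributions of $(U,O)$ that have the
given marginal for $O$ and satisfy (\ref{c1}). It is convex and tight. It is
also weakly closed, because (\ref{c1}) defines a closed set when histories carry
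the discrete topology. So $\mathcal K$ is compact, and each map
$Q\mapsto\int m_g\,dQ$ is continuous and affine on it. By taking $g$ supported
on a single history, we see that all these maps vanish at $Q$ if and only if,
under $Q$, the variable $U$ has distribution $\mu$ and satisfies (\ref{c2}).

If the pair is compatible, such a $Q$ exists, and $EM_g\ge\int m_g\,dQ=0$. If
it is not, then by compactness finitely many of the maps have no common zero.
The image of $\mathcal K$ under these maps is compact and convex and misses the
origin. By separation, some linear combination $g$ has $\int m_g\,dQ<0$ for all
$Q\in\mathcal K$. For censored patients let $U$ be the smallest maximizer in the
definition of $M_g$. Given $B_J$ this is a monotone, hence measurable, function
of $Y$. The resulting $Q$ shows that $EM_g<0$.

We have $|M_{g_j}|\le2(K+2)$. For a compatible pair, Hoeffding's inequality
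therefore bounds the probability of the $j$th rejection event by $2^{-j}\alpha$.
The map $g\mapsto M_g$ is positively homogeneous and Lipschitz. So for an
incompatible pair $EM_{g_j}<0$ for some $j$, and the law of large numbers
completes the proof.
\Endproof

Inverting the test gives a confidence set for $(\gamma,\sz)$. The same proof,
restricted to functions with $g(\cdot\,,\emptyset)=0$, gives a test of $\gamma$
alone. With $\gamma$ equal to the identity, this tests the hypothesis of no
treatment effect. It is consistent against every distribution of $O$ that
drop-out alone could not have produced under that hypothesis.

\section{Summary and extensions}
We have extended the mimicking theorem for structural nested failure time models
to censored data in two situations. Under ignorable censoring with known
probabilities, each patient yields an exact, independently censored observation
from the counterfactual distribution, and (\ref{Grec}) gives the best censoring
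distribution that can be achieved. Under arbitrary censoring,
(\ref{nub})--(\ref{pass}) give all shift functions and all counterfactual
distributions that agree with the data.

Our results keep the fixed visit times and the countable covariate and treatment
sets of Lok et al.~(2004). We have not treated continuous time, nor the effect
of estimating $\pi$. Theorems~\ref{opt} and~\ref{minimax} take the shift
functions as given and make no claim about efficient estimation of their
parameters. The test of Theorem~\ref{test} is conservative. Finally, the bounds
(\ref{bounds}) concern the baseline regime. When treatment effects are modified
by covariates, the survival curve under another regime also depends on how the
censored mass is divided among covariate histories. We do not know whether its
sharp bounds obey a similar recursion.

\appendix

\section{Mimicking without censoring}\label{appa}
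\proofof{Lemma~\ref{uncens}}
We follow the induction of Lok et al.~(2004, Appendix~B). Put $T_{K+1}=T$. For
$k\le K$, let $T_k=\gamma_{B_k}(T_{k+1})$ if $T>\tau_k$, and $T_k=T$ otherwise.
Then $T_0=U$, and $T_k>\tau_k$ if and only if $T>\tau_k$. Consider the statement
\begin{equation}\label{ak}
s_b(t)=P(T_{k+1}>t\mid B_k=b,T>\tau_k)\qquad\mbox{for all }b\mbox{ at visit }k.
\end{equation}
It holds for $k=K$. Suppose that it holds for some $k\ge0$. Given
$B_k=(h,a)$ and $T>\tau_k$, the variable $T_k$ then has survival function
$s_{(h,a)}\circ\gamma_{(h,a)}^{-1}$. Relation (\ref{shift}) at visit $k$ says
that this does not depend on $a$. Given $h$, the variable $U$ is a one-to-one
function of $T_k$. Hence (\ref{shift}) at visit $k$ is equivalent to the
asserted independence at visit $k$.

If either holds, then $T_k$ has survival function $s_{(h,0)}$ given $H_k=h$ and
$T>\tau_k$. Inserting this in (\ref{gcomp}) gives (\ref{ak}) for $k-1$. Both
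implications follow by induction, and (\ref{ak}) for $k=-1$ is the last
assertion of the lemma.
\Endproof

\section{Least favourable covariates}\label{appb}
The set $\MM$ is convex. Indeed, in a mixture the treatments and the censoring
keep their conditional distributions, while $q(\cdot\,|b,u)$ becomes the
posterior mixture of the two kernels. The same observation shows that a mixture
belongs to $\MM^+$ as soon as one component with positive weight does.

\begin{lem}\label{lfc}
For all $v>0$ and $\varepsilon>0$ there is a kernel $q$ with the following
property. For every density $f$ we can write $O=\Phi(Z,U)$, with $Z$ independent
of $U$, where neither $\Phi$ nor the distribution of $Z$ depends on $f$.
Moreover there is a set $R$ with
$$G^*(v)\le P(Z\in R)\le G^*(v)+\varepsilon,$$
such that for $z\notin R$ the value $\Phi(z,u)$ is the same for all $u\ge v$.
\end{lem}

\proof
For each $b$ with $\rho_b>0$, let $q(\cdot\,|b,u)$ be the point mass at a value
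$l$ with $G_{(b,l)}(v)\le G_b^\circ(v)+\varepsilon/(K+1)$, the same for all $u$.
Generate covariates, treatments and censoring, disregarding failure, until $C$
falls in the current interval. Let $Z=(B,C)$, where $B$ is the last history
reached, and draw $U$ independently. Then $O$ is a function of $(Z,U)$.

Let $R=\{\Gamma_B(C)\ge v\}$. The conditional probabilities of $R$ given the
successive histories obey (\ref{Grec}) at the point $v$, with the chosen $l$ in
place of the infimum. The bounds on $P(Z\in R)$ follow by backward induction.
If $U>\Gamma_B(C)$, then $U>e_b$ at all earlier histories $b$, and $O=(B,C,0)$.
This proves the last assertion.
\Endproof

\proofof{Theorem~\ref{opt}}
We first show that $G'_P$ does not depend on $P$. Let $f_P$ and $S_P$ be the
density and the survival function of $U$. The distribution of $(X',\Delta')$ is
affine in $P$, and
$$P(X'\ge u)=S_P(u)G'_P(u),\qquad
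P(X'\in du,\Delta'=1)=f_P(u)G'_P(u)\,du.$$
For $P,Q\in\MM^+$ and $W=(P+Q)/2$ we thus have, almost everywhere,
\begin{align*}
S_P\,(G'_P-G'_W)+S_Q\,(G'_Q-G'_W)&=0,\\
f_P\,(G'_P-G'_W)+f_Q\,(G'_Q-G'_W)&=0.
\end{align*}
Where the hazards $f_P/S_P$ and $f_Q/S_Q$ differ, this system forces
$G'_P=G'_Q$. For arbitrary $P$ and $Q$, compare each with an element of $\MM^+$
whose survival function is $S_PS_Q$. Its hazard is the sum of the two positive
hazards, and so differs from both. Hence $G'_P=G'_Q$ almost everywhere, and
everywhere by left-continuity. Call the common function $G'$. The identity
\begin{equation}\label{aff}
P(X'\in du,\Delta'=1)=f_P(u)G'(u)\,du
\end{equation}
extends to every $P\in\MM$: apply it to some $Q\in\MM^+$ and to $(P+Q)/2$, and
subtract.

(i). Fix $0<v<t$ and take $q$ from Lemma~\ref{lfc}. Let $U$ be uniform on one of
two disjoint intervals $I_1,I_2\subset(v,t)$. By (\ref{aff}), the event
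$\{X'\in I_1,\Delta'=1\}$ has probability at least $G'(t)$ in the first case and
probability zero in the second. By Lemma~\ref{lfc}, the two observations can be
coupled so that they differ with probability at most $G^*(v)+\varepsilon$.
Therefore $G'(t)\le G^*(v)+\varepsilon$. Let $\varepsilon\downarrow0$ and
$v\uparrow t$.

(ii). Write $G'_\pi$ for the function $G'$ that belongs to $\pi$. Apply
(\ref{aff}) with $f>0$ and with $L_0$ identically equal to $l$. This shows that
$G'_\pi$ depends only on the treatment probabilities at histories that begin
with $l$. Given $\pi_1$ and $\pi_2$, choose $\pi$ to agree with $\pi_1$ after
one value of $L_0$ and with $\pi_2$ after another. Then
$G'_{\pi_1}=G'_\pi=G'_{\pi_2}$, so $G'$ does not depend on $\pi$.

If $u>\underline c$, there is a possible $b$ at the last visit before $c$ with
$\Gamma_b(c)<u$, and hence $G_b(u)=0$. Let $\pi$ give probability at least
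$1-\varepsilon$ to each treatment along $b$. Then (\ref{Grec}) yields
$G^*(u)\le(K+1)\varepsilon$. By (i), $G'(u)=0$.
\Endproof

\proofof{Theorem~\ref{minimax}}
Call a patient revealed if $C^*\ge t$. By Theorem~\ref{main} this event has
probability $G^*(t)$ and is independent of $U$. On it,
$1\{U\le t\}=\Delta^*1\{X^*\le t\}$ is known. So the triples reproduce the
Bernoulli experiment with success probability $\sz(t)$, and the minimax risk
based on them is at most $r_n(G^*(t))$.

For the lower bound we may replace $\MM^+$ by $\MM$, because $\MM^+$ is dense in
total variation and $\ell$ is continuous. Fix $0<v<t$, take $q$ from
Lemma~\ref{lfc}, and put $p=P(Z\in R)$. Let $U$ be uniform on $(t,t+1)$ with
probability $\vartheta$, and uniform on $(v,t)$ otherwise, so that
$\sz(t)=\vartheta$.

We can simulate $O$, without knowing $\vartheta$, from one Bernoulli trial that
is revealed with probability $p$. If the trial is hidden, draw $Z$ given
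$Z\notin R$ and report $\Phi(Z,v)$. If it is revealed, draw $Z$ given $Z\in R$,
draw $U$ from the interval indicated by the trial, and report $\Phi(Z,U)$. Every
estimator thus has maximal risk at least $r_n(p)$. Coupling the revealed sets
shows that $|r_n(p)-r_n(p')|\le n|p-p'|\max\ell$. Since $p\to G^*(t)$ as
$\varepsilon\downarrow0$ and $v\uparrow t$, the lower bound follows.

For squared error, let $m$ be the binomial number of revealed trials. Given $m$,
the estimator of Hodges and Lehmann~(1950) has constant risk
$\{4(1+\sqrt m)^2\}^{-1}\le\{4(1+m)\}^{-1}$, and
$E(1+m)^{-1}\le\{(n+1)p\}^{-1}$. The Bayes risk for the uniform prior is
$E\{6(m+2)\}^{-1}$, which is at least $\{6(np+2)\}^{-1}$ by Jensen's inequality.
\Endproof

\section*{References}
\begin{list}{}{\leftmargin 1.5em\itemindent -1.5em\itemsep 0pt}\small
\item Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp
identification regions in models with convex moment predictions.
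\emph{Econometrica} 79, 1785--1821.
\item Blackwell, D. (1953). Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.} 24, 265--272.
\item Ekeland, I., Galichon, A. and Henry, M. (2010). Optimal transportation and
the falsifiability of incompletely specified economic models.
\emph{Economic Theory} 42, 355--374.
\item Hodges, J.L. and Lehmann, E.L. (1950). Some problems in minimax point
estimation. \emph{Ann. Math. Statist.} 21, 182--197.
\item Iyengar, G.N. (2005). Robust dynamic programming.
\emph{Math. Oper. Res.} 30, 257--280.
\item Jennrich, R.I. (1984). Some exact tests for comparing survival curves in
the presence of unequal right censoring. \emph{Biometrika} 71, 57--64.
\item Joffe, M.M. (2001). Administrative and artificial censoring in censored
regression models. \emph{Statist. Med.} 20, 2287--2304.
\item Joffe, M.M., Yang, W.P. and Feldman, H. (2012). G-estimation and
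artificial censoring: problems, challenges, and applications.
\emph{Biometrics} 68, 275--286.
\item Khan, S., Ponomareva, M. and Tamer, E. (2011). Sharpness in randomly
censored linear models. \emph{Economics Letters} 113, 23--25.
\item Kitagawa, T. (2021). The identification region of the potential outcome
distributions under instrument independence. \emph{J. Econometrics} 225,
231--253.
\item Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested
cumulative survival time models for competing risks, with application to the
Antibody Mediated Prevention trials. arXiv:2611.11008.
\item Lok, J.J. (2017). Mimicking counterfactual outcomes to estimate causal
effects. \emph{Ann. Statist.} 45, 461--499.
\item Lok, J.J., Gill, R.D., Van der Vaart, A.W. and Robins, J.M. (2004).
Estimating the causal effect of a time-varying treatment on time-to-event using
structural nested failure time models. \emph{Statist. Neerlandica} 58, 271--295.
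arXiv:math/0409165.
\item Manski, C.F. (2003). \emph{Partial Identification of Probability
Distributions}. Springer.
\item Peterson, A.V. (1976). Bounds for a joint distribution function with fixed
sub-distribution functions: application to competing risks.
\emph{Proc. Natl. Acad. Sci. USA} 73, 11--13.
\item Robins, J.M. (1998). Structural nested failure time models. In
\emph{Encyclopedia of Biostatistics}. Wiley.
\item Robins, J.M., Blevins, D., Ritter, G. and Wulfsohn, M. (1992).
G-estimation of the effect of prophylaxis therapy for Pneumocystis carinii
pneumonia on the survival of AIDS patients. \emph{Epidemiology} 3, 319--336.
\item Robins, J.M. and Tsiatis, A.A. (1991). Correcting for non-compliance in
randomized trials using rank preserving structural failure time models.
\emph{Comm. Statist. Theory Methods} 20, 2609--2631.
\item R\"uschendorf, L. (2009). On the distributional transform, Sklar's
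theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference}
139, 3921--3927.
\item Tsiatis, A.A. (1990). Estimating regression parameters using linear rank
tests for censored data. \emph{Ann. Statist.} 18, 354--372.
\item Vansteelandt, S. and Joffe, M. (2014). Structural nested models and
G-estimation: the partially realized promise. \emph{Statist. Sci.} 29, 707--731.
\item Yang, S., Pieper, K. and Cools, F. (2020). Semiparametric estimation of
structural failure time models in continuous-time processes.
\emph{Biometrika} 107, 123--136.
\item Young, J.G., Hern\'an, M.A., Picciotto, S. and Robins, J.M. (2010).
Relation between three classes of structural models for the effect of a
time-varying exposure on survival. \emph{Lifetime Data Anal.} 16, 71--84.
\end{list}

\end{document}
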